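\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Inf}{Inf}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{On the Critical Decay Rate for Inhomogeneous Infinite Products of Stochastic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consensus in a time-varying network depends on an infinite product of stochastic matrices (IPSM). This work determines how fast the positive entries of the factors may vanish before ergodicity is lost. Consider any finite-state rule for switching the zero patterns that guarantees ergodicity when the weights do not vanish. We show that its worst-case mixing time, with weights at least $\beta$, is $\beta^{-\mu+o(1)}$ for a computable rational number $\mu$, which need not be an integer. With weights at least $t^{-\lambda}$ at time $t$, all chains are strongly ergodic if $\lambda\mu<1$, and some are not if $\lambda\mu>1$. The proof combines an influence bound for compositions of random maps with factorization forests. For irreducible $n\times n$ matrices with positive diagonals, we obtain a necessary and sufficient condition on the lower bounds, without monotonicity, and the convergence rate with its sharp leading constant. Here $\mu=\lfloor n/2\rfloor$, whereas the theorem of Xia et al.\ has $(n-1)\lceil\log_2 n\rceil$. Jointly connected networks and projected subgradient methods are also treated.
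\end{abstract}

\section{Introduction}
Most decentralized algorithms contain an averaging step $x(t+1)=A(t)x(t)$, in which the row-stochastic matrix $A(t)$ reflects the current network. Their analysis requires estimates for the truncated products $\Phi(s,k)=A(k)\cdots A(s)$. Such estimates usually assume that the positive weights stay above a constant, which excludes fading links and diminishing gains.

Xia, Du, Jiang, Poor, Han and Ren \cite{Xia} allow the lower bound $\beta_t$ to vanish. They assume that every $A(t)$ is irreducible with a positive diagonal, and prove strong ergodicity when $\beta_t$ is at least of order $t^{-\lambda}$ with
\begin{equation}\label{eq:source}
\lambda<\frac{1}{(n-1)\lceil\log_2 n\rceil}.
\end{equation}
Their argument, like the classical ones, cuts the product into blocks of a fixed length and bounds the contraction of each block. This leaves the true threshold open, both for their class and for other network models. In general the block length is not the right exponent. As Section \ref{sec:example} shows, slow products can use time scales that are fractional powers of the weights.

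The contributions of this work are the following.
\begin{itemize}
\item We replace irreducibility and positive diagonals by an arbitrary finite-state switching rule. Unless ergodicity already fails for non-vanishing weights, the critical value of $\lambda$ is $1/\mu$ for a computable rational $\mu$. Below it the rate is $\exp(-k^{1-\lambda\mu-o(1)})$, and this exponent is optimal when $\mu>0$ (Theorem \ref{thm:main}).
\item For the class of \cite{Xia} and any $0<\beta_t\le1/4$, all chains are strongly ergodic if and only if $\sum_t\beta_t\beta_{t+1}\cdots\beta_{t+\lfloor n/2\rfloor-1}=\infty$. Thus \eqref{eq:source} improves to the sharp condition $\lambda\le1/\lfloor n/2\rfloor$. The constants in our upper and lower rate bounds agree as the weights tend to zero (Theorem \ref{thm:irr}).
\item If only the union of any $B$ consecutive graphs is strongly connected, the exact condition for nonincreasing $\beta_t$ is $\sum_t\beta_t^{\lfloor(n-2)B/2\rfloor+1}=\infty$ (Theorem \ref{thm:joint}).
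\item The same exponent determines how fast the step size of a projected method with bounded directions must decay to guarantee consensus (Proposition \ref{prop:app}).
\end{itemize}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:theory} contains the results on IPSMs. Section \ref{sec:app} applies them to subgradient methods, Section \ref{sec:example} gives rules with fractional exponents, and Section \ref{sec:conclusion} concludes.

\section{Related Works}\label{sec:related}
Hajnal \cite{Hajnal} and Wolfowitz \cite{Wolfowitz} related ergodicity to the scrambling property of long products. Sufficient conditions with vanishing weights follow by summing the contractions of successive blocks; see \cite{CS,Lorenz,Xia}, and also \cite{SB} on vanishing communications. For a related min--max averaging model on jointly strongly connected graphs, Shi and Johansson \cite{SJ} obtain a sufficient series condition with exponent $(n-1)B$. The exponent $\lfloor n/2\rfloor$ occurs in Chazelle's lower bounds for bidirectional systems with a constant minimal weight \cite{Chazelle}. More recently, Ofir and Morse \cite{OM} showed the limits of estimating rates by a single seminorm, and Lepsveridze and Mossel \cite{LM} found a sharp threshold for a different model, a scalar sequence that averages its own past.

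For simulated annealing and other chains with rare transitions, exact series criteria are due to Hajek \cite{Hajek} and Tsitsiklis \cite{Tsitsiklis}. There each transition has a prescribed order of magnitude in a small parameter. In our problem both the graph and these orders may change at every step.

Our main proof uses Simon's factorization forests \cite{Simon}. They were applied to probabilistic automata in \cite{FGKO}. Colcombet, Daviaud and Zuleger \cite{CDZ} used them to obtain a computable rational growth exponent for max-plus automata, which is the closest model for Section \ref{sec:exponent}. Stochastic products have the further difficulty that rare transitions become typical over long intervals, and Section \ref{sec:reduction} removes it. The induction on rank used there resembles width reduction for branching programs \cite{BV}.

\section{Theoretical Results on Infinite Products of Stochastic Matrices}\label{sec:theory}
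Let $n\ge2$, $[n]=\{1,\dots,n\}$ and $\osc x=\max_ix_i-\min_ix_i$. The matrix norm $\|\cdot\|$ is the largest absolute row sum. The coefficient of ergodicity of a stochastic matrix is
\[
\tau(M)=\tfrac12\max_{i,j}\sum_l|M_{il}-M_{jl}|=\max_{x\in[0,1]^n}\osc(Mx).
\]
It is submultiplicative, and $M$ is \emph{scrambling} if $\tau(M)<1$. A chain $\{A(t)\}_{t\ge1}$ is \emph{strongly ergodic} if $\Phi(s,k)\to\mathbf 1\pi(s)$ for every $s$, where $\pi(s)$ is a stochastic row vector. The convex hulls of the rows of $\Phi(s,k)$ decrease with $k$. Hence strong ergodicity is equivalent to $\tau(\Phi(s,k))\to0$ for every $s$, and then
\[
\tau(\Phi(s,k))\le\|\Phi(s,k)-\mathbf 1\pi(s)\|\le2\tau(\Phi(s,k)).
\]
Bounds on $\tau$ are therefore rates of convergence to the absolute probability sequence $\pi$.

\subsection{Switching Rules and Mixing Times}
\begin{definition}[Switching Rule]
A pattern $G$ assigns a nonempty set $G(i)\subset[n]$ to each $i\in[n]$. A switching rule $\mathcal G$ is a finite directed multigraph in which every vertex has an outgoing edge and every edge $e$ carries a pattern $G_e$. Its vertex set is denoted by $Q$.
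\end{definition}

\begin{assumption}\label{asp:rule}
Numbers $0<\beta_t\le1/n$ are given. There is a walk $e_1e_2\cdots$ in $\mathcal G$ such that
\begin{enumerate}[label=\alph*)]
\item $A_{ij}(t)>0$ if and only if $j\in G_{e_t}(i)$;
\item every positive entry of $A(t)$ is at least $\beta_t$.
\end{enumerate}
\end{assumption}
Such a chain is called \emph{admissible}. Rules with one vertex describe free switching within any family of graphs, such as the family in \cite{Xia} or the Sarymsakov patterns. Vertices that remember the last $B-1$ patterns describe joint connectivity.

A product of consecutive matrices of an admissible chain with $\beta_t\equiv\beta$ is called $\beta$-admissible. The \emph{worst-case mixing time} $T(\beta)$ is the least $L\ge1$ such that all $\beta$-admissible products of length $L$ have $\tau<1/2$.

Put $N_0=3^n|Q|$ and $N=N_0+1$. The rule is \emph{regular} if all admissible products of length $N_0$ are scrambling, a property of the patterns alone. A $\beta$-admissible product $M$ of length $L$ then satisfies
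\begin{equation}\label{eq:crude}
\tau(M)\le(1-\beta^{N_0})^{\lfloor L/N_0\rfloor}.
\end{equation}

\begin{remark}
Regularity is necessary for ergodicity, by a classical pigeonhole argument. Suppose that two rows of $\Phi(1,N_0)$ have disjoint supports. The same rows of $\Phi(t,N_0)$ then have disjoint supports $S_t,S'_t$ for $1\le t\le N_0+1$. Two values of $t$ give the same pair of sets and the same vertex of $\mathcal G$. Repeating the closed walk between them gives a chain with $\tau(\Phi(1,k))=1$ for all $k$, whatever the weights.
\end{remark}
In the next two subsections $\mathcal G$ is a fixed regular rule. We index finite products from left to right, as $A_1\cdots A_L$, so that their patterns follow walks in the reversed graph of $\mathcal G$.

\subsection{Reduction to Nearly Deterministic Products}\label{sec:reduction}
A quantity is \emph{negligible} if it is $O(\beta^K)$ as $\beta\to0$ for every $K$. Let $f_1,\dots,f_L:[n]\to[n]$ be random maps whose values $f_t(x)$ are all independent. For an interval $I$, let $F_I$ be the composition of the $f_t$, $t\in I$, applied in increasing order of $t$. Its \emph{rank} is the size of its image. For a coordinate $c=(t,x)$, let $f^{(c)}$ be obtained from $f$ by resampling $f_t(x)$. Define the random variable
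\[
\Inf_I=\sum_{c\in I\times[n]}\PP\big(F_I(f^{(c)})\ne F_I(f)\,\big|\,f\big).
\]
It is at most $n|I|$, and it is subadditive when $I$ is cut into subintervals.

\begin{lemma}\label{lem:influence}
There is a constant $d=d(n)$ such that $\PP(\max_I\Inf_I>(\ln(1/\beta))^d)$ is negligible, uniformly in $L\le\beta^{-N}$ and in the laws of the values $f_t(x)$.
\end{lemma}
\begin{proof}
Let $H=\lceil\ln^2(1/\beta)\rceil$. Call $I$ \emph{$r$-short} if $\PP(\rank F_I\ge r)\ge1/2$. We show by downward induction on $r$ that there is $\Lambda_r=H^{O(1)}$ such that $\PP(\Inf_I>\Lambda_r)$ is uniformly negligible over $r$-short intervals. No interval is $(n+1)$-short, so we take $\Lambda_{n+1}=0$. Every interval is $1$-short, so the case $r=1$ and a union bound give the lemma.

Let $I$ be $r$-short. Cut it from the left into minimal pieces that are not $(r+1)$-short, leaving a remainder that is empty or $(r+1)$-short. Group the pieces, $H$ at a time, into blocks $J_1,\dots,J_k$, and let $J_{k+1}$ be the rest of $I$. Outside an event of negligible probability,
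\begin{equation}\label{eq:good}
\Inf_{J_j}\le\Lambda:=H(\Lambda_{r+1}+n)\quad(j\le k+1),\qquad \rank F_{J_j}\le r\quad(j\le k).
\end{equation}
The first bound is the induction hypothesis, applied to the remainder and to each piece without its last step. The second fails with probability at most $2^{-H}$ for each $j$.

For $1<j<k$, put $\tilde J_j=J_{j-1}\cup J_j\cup J_{j+1}$ and $\eta_j=\PP(\rank F_{\tilde J_j}<r)$. Let $Z_j$ be the part of $\Inf_{\tilde J_j}$ that comes from coordinates in $J_j\times[n]$. Then $Z_j\le\Inf_{J_j}$, and \eqref{eq:good} implies $\Inf_I\le3\Lambda+\sum_jZ_j$.

Suppose that $F_{J_{j-1}}$ and $F_{J_{j+1}}$ have rank at most $r$, and that one coordinate in $J_j\times[n]$ is changed. If $F_{\tilde J_j}$ has rank $r$ both before and after the change, then it does not change. Indeed, in both configurations $F_{J_j\cup J_{j+1}}$ is a bijection from the image of $F_{J_{j-1}}$ onto that of $F_{J_{j+1}}$. The $r$ trajectories that define it never meet, so at most one uses the changed coordinate. Two bijections between the same $r$-element sets that agree at $r-1$ points are equal.

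Since $(f,f^{(c)})$ is exchangeable, it follows that, up to negligible terms,
\[
\EE Z_j\le2\,\EE\big[Z_j;\ \rank F_{\tilde J_j}<r\big]\le2\Lambda\eta_j .
\]
Now restrict $j$ to one residue class modulo $3$. The intervals $\tilde J_j$ are then disjoint. As $I$ is $r$-short, $\prod_j(1-\eta_j)\ge1/2$, and so $\sum_j\eta_j\le\ln2$. The variables $Z'_j=\min(Z_j/\Lambda,1)$ are independent, and their means sum to at most $2$ for small $\beta$. Hence $\EE\exp(\sum_jZ'_j)\le e^4$ and $\PP(\sum_jZ'_j>H)\le e^{4-H}$. Adding the three classes shows that $\Lambda_r=3(H+1)\Lambda$ has the required property.
\end{proof}

A \emph{letter} is a pair $(e,f)$, where $e$ is an edge and $f$ is a map with $f(i)\in G_e(i)$ for all $i$. Its cost matrix is
\[
C_{ij}=\begin{cases}0,&j=f(i),\\ 1,&j\in G_e(i)\setminus\{f(i)\},\\ N,&j\notin G_e(i).\end{cases}
\]
For $\beta\le1/n$, let $M_\beta(e,f)$ be the stochastic matrix with entries $\beta^{C_{ij}}$ for $j\ne f(i)$. Define the stochastic matrix $M^0_\beta(e,f)$ in the same way, but with $0$ in place of $\beta^N$.

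A \emph{word} $w$ is a nonempty string of letters whose edges form a walk. A \emph{factor} is a word formed by consecutive letters of $w$. We extend $M_\beta$ and $M^0_\beta$ to words by multiplication, and $C$ by the min-plus product $(C\otimes C')_{ij}=\min_l(C_{il}+C'_{lj})$. Let $F_w$ be the composition of the maps in $w$, from left to right. The entries of $C(w)$ lie in $\{0,\dots,N\}$, and they vanish exactly at the positions $(i,F_w(i))$.

The product $M^0_\beta(w)$ is $\beta$-admissible. The auxiliary product $M_\beta(w)$ has all entries at least $\beta^N$. It also satisfies \eqref{eq:crude}, since its factors are at least $\beta$ on their patterns. Moreover,
\begin{equation}\label{eq:pad}
\|M_\beta(w)-M^0_\beta(w)\|\le2n|w|\beta^N .
\end{equation}

\begin{definition}[Faithful Word]
A word is $(\beta,\varepsilon)$-faithful if $M_\beta(u)_{i,F_u(i)}\ge1-\beta^\varepsilon$ for each of its factors $u$ and each $i$.
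\end{definition}

The next lemma replaces any slowly mixing product by a faithful word, at a small loss in the exponent.

\begin{lemma}\label{lem:faithful}
Fix $0<\varepsilon<1/4$. Let $\beta$ be small and $\beta'=\beta^{1+2\varepsilon}$. If a $\beta$-admissible product $A_1\cdots A_L$ has $\tau\ge1/2$, then there is a $(\beta',\varepsilon)$-faithful word $w$ of length $L$ such that $F_w$ is not constant.
\end{lemma}
\begin{proof}
By \eqref{eq:crude}, $L=O(\beta^{-N_0})$. Let $G_t$ be the pattern of $A_t$. For each $c=(t,x)$, put $d_c=|G_t(x)|$ and draw three variables, all independently:
\begin{itemize}
\item $f^0_t(x)$, equal to $y\in G_t(x)$ with probability $((A_t)_{xy}-\beta')/(1-d_c\beta')$;
\item $Y_c$, uniform on $G_t(x)$;
\item $\theta_c$, uniform on $(0,1/d_c)$.
\end{itemize}
For $0\le\theta\le\beta'$, let $f^\theta_t(x)=Y_c$ if $\theta_c\le\theta$, and $f^\theta_t(x)=f^0_t(x)$ otherwise. Write $F_I^\theta$ for the compositions. Each value in $G_t(x)$ is taken by $f_t^\theta(x)$ with probability at least $\beta-\beta'\ge\beta/2$. The law of $f^{\beta'}_t(x)$ is row $x$ of $A_t$. Its conditional law given $f^0$ is row $x$ of $M^0_{\beta'}(e_t,f^0_t)$.

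Call $(c,y)$, with $y\in G_t(x)$, \emph{pivotal for $I$} if setting coordinate $c$ to $y$ changes $F_I$. Let $p(\theta)$ be the maximum over $I$ of the number of pivotal pairs in $f^\theta$. Then $p(\theta)\le n^2L$ and $p(\theta)\le(2/\beta)\max_I\Inf_I$, where the influences are those of $f^\theta$.

We interpolate as in Russo's formula. If $F_I^{\beta'}\ne F_I^0$, then $F_I^\theta$ jumps at some $\theta_c\le\beta'$. The pair $(\theta_c,Y_c)$ has density $1$ at $(\theta,y)$. Whether such a switch causes a jump depends only on $f^0$ and on the other coordinates. On the independent event $\theta_c>\theta$, whose probability is at least $1/2$, this condition says that $(c,y)$ is pivotal in $f^\theta$. Therefore, for every $I$,
\begin{equation}\label{eq:russo}
\PP(F_I^{\beta'}\ne F_I^0\mid f^0)\le2\int_0^{\beta'}\EE[p(\theta)\mid f^0]\,d\theta\le4\beta^{2\varepsilon}(\ln(1/\beta))^d+\xi .
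\end{equation}
Here $\xi=\xi(f^0)\ge0$ does not depend on $I$, and it has negligible mean by Lemma \ref{lem:influence}.

The map $F^{\beta'}_{[1,L]}$ couples the rows of $A_1\cdots A_L$, so it is nonconstant with probability at least $1/2$. By \eqref{eq:russo}, $F^0_{[1,L]}$ is nonconstant with probability at least $1/2-o(1)$. Choose such an $f^0$ with $\xi\le\beta$, and let $w$ be the corresponding word. By \eqref{eq:pad} and \eqref{eq:russo}, each factor $u$ satisfies
\[
1-M_{\beta'}(u)_{i,F_u(i)}\le4\beta^{2\varepsilon}(\ln(1/\beta))^d+O(\beta)\le(\beta')^\varepsilon .\qedhere
\]
\end{proof}

\subsection{The Critical Exponent}\label{sec:exponent}
The \emph{signature} of a word whose walk leads from $q$ to $q'$ is $\sigma=(q,C(w),q')$. It determines the map $F_\sigma=F_w$. Together with a zero for strings that are not walks, the signatures form a finite computable semigroup $\mathcal S$.

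A \emph{type} is a triple $(\sigma,V,\ell)$, where $\ell\ge0$ and $V$ is a nonnegative real matrix that vanishes exactly at the positions $(i,F_\sigma(i))$. It represents words of length about $\beta^{-\ell}$ with transition probabilities about $\beta^{V_{ij}}$. We use two operations on types.

\emph{Product.} If $\sigma\sigma'\ne0$, the product of $(\sigma,V,\ell)$ and $(\sigma',V',\ell')$ is $(\sigma\sigma',V\otimes V',\max(\ell,\ell'))$.

\emph{Power.} Let $\sigma=(q,C,q)$ be idempotent, and let $R$ be the image of $F_\sigma$, which is also its set of fixed points. Put $U=C\otimes V\otimes C$. Let $a\ge0$ be a real number with
\begin{equation}\label{eq:allowed}
a<U_{bc}\quad\text{for all distinct }b,c\in R .
\end{equation}
Let $\rho_a$ be the shortest-path distance in the complete digraph on $R$ with edge lengths $U_{bc}-a$ for $b\ne c$. The $a$-th power of $(\sigma,V,\ell)$ is the type $(\sigma,W^a,\ell+a)$, where
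\[
W^a_{ij}=\min_{b,c\in R}\{C_{ib}+\rho_a(b,c)+C_{cj}\}.
\]

Let $\mathcal T_0$ consist of the types $(\sigma,C,0)$, one for each signature $\sigma=(q,C,q')$. Let $\mathcal T_{h+1}$ consist of the members of $\mathcal T_h$, their pairwise products and their powers. We first show that these types can be realized.

\begin{lemma}\label{lem:realize}
For each $(\sigma,V,\ell)\in\mathcal T_h$ there are words $w_\beta$ of signature $\sigma$, defined for all small $\beta$, such that $|w_\beta|=\Theta(\beta^{-\ell})$ and $M_\beta(w_\beta)_{ij}=O(\beta^{V_{ij}})$.
\end{lemma}
\begin{proof}
A fixed word realizes a member of $\mathcal T_0$, and concatenation realizes a product. It remains to treat a power. With the notation above,
\begin{equation}\label{eq:through}
C_{ij}=\min_{b\in R}(C_{ib}+C_{bj}).
\end{equation}
Indeed, $C=C^{\otimes(N+2)}$. A cheapest path with $N+2$ steps has integer step costs summing to at most $N$. So one of its first $N+1$ steps costs zero and ends in $R$.

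By \eqref{eq:through} and $V_{bb}=0$ for $b\in R$, we have $U\le C$. By \eqref{eq:through} and $U=C\otimes U\otimes C$, we have $W^0\le U$. Thus $W^a\le W^0\le U\le C\le N$ entrywise. Since $\rho_a\le C$ on $R\times R$ and $C\otimes C=C$, the matrices $W^a$ and $W^0$ satisfy the triangle inequality and coincide on $R\times R$ with $\rho_a$ and $\rho_0$. In particular,
\begin{equation}\label{eq:gain}
W^0_{bc}\ge W^a_{bc}+a\quad\text{for distinct }b,c\in R .
\end{equation}

Let $u_\beta$ realize $(\sigma,V,\ell)$ and let $z$ be a fixed word of signature $\sigma$. Put $K=\lceil\beta^{-a}\rceil$, $w_\beta=(zu_\beta z)^K$ and $P=M_\beta(zu_\beta z)$. The length of $w_\beta$ is $\Theta(\beta^{-\ell-a})$. Since $P_{ij}=O(\beta^{U_{ij}})$, for each fixed $r\ge1$ we have
\begin{equation}\label{eq:bounded}
(P^r)_{ij}=O(\beta^{W^0_{ij}}).
\end{equation}
This settles the case $a=0$.

For $a>0$, run the Markov chain $P$ for $K$ steps from $i$. Each step lands outside $R$ with probability $O(\beta^\delta)$, for some $\delta>0$. Fix an integer $r\ge(N+a)/\delta$. The probability that some $r$ consecutive steps all land outside $R$ is $O(\beta^N)$, which is $O(\beta^{W^a_{ij}})$.

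Consider any other trajectory ending at $j$, and erase the loops from its sequence of visits to $R$. This gives distinct states $b_0,\dots,b_k\in R$ with the following properties. The trajectory reaches $b_0$ within $r$ steps. It then passes from $b_{p-1}$ to $b_p$, for $p=1,\dots,k$, during successive disjoint intervals of at most $r$ steps. Finally, it goes from $b_k$ to $j$ within the last $r$ steps, a part that may be empty. Each of the $k$ passages has $O(K)$ possible positions in time. By the Markov property, \eqref{eq:gain} and \eqref{eq:bounded}, these trajectories have total probability $O(\beta^v)$, where
\[
v=W^a_{ib_0}+\sum_{p=1}^kW^a_{b_{p-1}b_p}+W^a_{b_kj}\ge W^a_{ij}.
\]
Summing over the finitely many sequences $b_0,\dots,b_k$ completes the proof.
\end{proof}

For the converse we use the following form of Simon's theorem \cite{Simon}. Every word has a \emph{factorization tree} of height at most $9|\mathcal S|$. The root is the word, the leaves are its letters, and each inner node is the concatenation of its children. An inner node either has two children, or has three or more children with one common idempotent signature.

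\begin{lemma}\label{lem:dominate}
Fix $h$ and $\varepsilon>0$. Along a sequence $\beta\to0$, let $w=w_\beta$ be $(\beta,\varepsilon)$-faithful words of length at most $\beta^{-N}$ that have factorization trees of height at most $h$. Then there is $(\sigma,V,\ell)\in\mathcal T_{2h}$ such that, along a subsequence, $w$ has signature $\sigma$ and
\[
|w|\le\beta^{-\ell-o(1)},\qquad M_\beta(w)_{ij}\ge\beta^{V_{ij}+o(1)}\quad\text{for all }i,j .
\]
\end{lemma}
\begin{proof}
We may assume that $\beta^\varepsilon\le1/2$. Every factor $u$ then satisfies
\begin{equation}\label{eq:lower}
M_\beta(u)_{ij}\ge2^{-N-1}\beta^{C(u)_{ij}}.
\end{equation}
Indeed, a cheapest path has at most $N$ steps of positive cost, and faithfulness applies to each of the at most $N+1$ stretches of zero cost.

We use induction on $h$ and pass to subsequences freely. Letters are covered by $\mathcal T_0$, and a root with two children is covered by a product. So let $w=u_1\cdots u_J$, where all $u_p$ have the idempotent signature $\sigma=(q,C,q)$.

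Classify the children by $\lfloor\log_2|u_p|\rfloor$ and by the $n^2$ numbers $\lfloor\log_2M_\beta(u_p)_{ij}\rfloor$. There are $(\ln(1/\beta))^{O(1)}$ classes. Take a class of greatest total length, let $K=\beta^{-a+o(1)}$ be its number of members, and let $u$ be one of them. The induction hypothesis gives a type $(\sigma,V,\ell)\in\mathcal T_{2h-2}$ for $u$. The same bounds hold uniformly over the class, and $|w|\le\beta^{-\ell-a-o(1)}$.

If $a=0$, write $w=w'uw''$. Multiply $(\sigma,V,\ell)$ by $(\sigma,C,0)$ on the left if $w'$ is nonempty, and on the right if $w''$ is nonempty. By \eqref{eq:lower}, this gives the required type.

If $a>0$, then $K\to\infty$. We can write $w=u_1y_1\cdots y_nu_J$, where each $y_r$ is a concatenation of children containing at least $K/(4n)$ disjoint triples $v=u_{p-1}u_pu_{p+1}$ with $u_p$ in the class. By \eqref{eq:lower}, $M_\beta(v)_{bc}\ge\beta^{U_{bc}+o(1)}$ uniformly, where $U=C\otimes V\otimes C$.

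Fix $y=y_r$ and distinct $b,c\in R$, and run the Markov chain along $y$ from $b$. For each chosen triple $v$ in $y$, consider the event that the chain is at $b$ just before $v$, at $c$ just after $v$, and at $c$ at the end of $y$. Let $Z$ count these events, and put $\omega=\sum_vM_\beta(v)_{bc}$. Faithfulness gives $\EE Z\ge\omega/4$, and the Markov property gives $\EE Z^2\le\omega+\omega^2$. Hence
\[
M_\beta(y)_{bc}\ge\PP(Z>0)\ge\frac{\omega}{16(1+\omega)}\ge\beta^{\max(0,\,U_{bc}-a)+o(1)} .
\]
Faithfulness also gives $M_\beta(y)_{bc}\le\beta^\varepsilon$. So $U_{bc}-a\ge\varepsilon$, and \eqref{eq:allowed} holds. Shortest paths in $R$ have fewer than $n$ edges and $M_\beta(y)_{bb}\ge1/2$, so
\[
M_\beta(y_1\cdots y_n)_{bc}\ge\beta^{\rho_a(b,c)+o(1)}\quad\text{for all }b,c\in R .
\]
Applying \eqref{eq:lower} to $u_1$ and $u_J$ gives $M_\beta(w)_{ij}\ge\beta^{W^a_{ij}+o(1)}$. The $a$-th power is therefore the required type.
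\end{proof}

The \emph{critical exponent} of $\mathcal G$ is defined, with $\sup\emptyset=0$, by
\begin{equation}\label{eq:mu}
\mu=\sup\{\ell:\ (\sigma,V,\ell)\in\mathcal T_{18|\mathcal S|},\ F_\sigma\text{ is not constant}\}.
\end{equation}
The preceding lemmas yield our main result.

\begin{theorem}\label{thm:main}
Let $\mathcal G$ be a regular switching rule. Then $\mu$ is a rational number, computable from $\mathcal G$, and
\[
T(\beta)=\beta^{-\mu+o(1)}\quad\text{as }\beta\to0 .
\]
Under Assumption \ref{asp:rule} with $\beta_t=t^{-\lambda+o(1)}$ and $\lambda>0$, the following hold.
\begin{enumerate}
\item If $\lambda\mu<1$, every admissible chain is strongly ergodic, and $\tau(\Phi(s,k))\le\exp(-k^{1-\lambda\mu-o(1)})$ as $k\to\infty$ for every $s$.
\item If $0<\lambda\mu<1$ and $\varepsilon>0$, some admissible chain has $\tau(\Phi(s,k))\ge\exp(-k^{1-\lambda\mu+\varepsilon})$ for some $s$ and all large $k$.
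\item If $\lambda\mu>1$, some admissible chain is not strongly ergodic.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Mixing time.} Take a type in \eqref{eq:mu} and its words $w_\beta$ from Lemma \ref{lem:realize}. Let $E$ be the $0$--$1$ stochastic matrix of $F_\sigma$. Then $M_\beta(w_\beta)\to E$ and $\tau(E)=1$, so \eqref{eq:crude} forces $\ell\le N_0$. By \eqref{eq:pad}, for some $\delta>0$,
\begin{equation}\label{eq:near}
\|M^0_\beta(w_\beta)-E\|=O(\beta^\delta).
\end{equation}
Thus $T(\beta)>|w_\beta|$ for small $\beta$, and so $T(\beta)\ge\beta^{-\mu+o(1)}$.

Conversely, suppose that $T(\beta)\ge\beta^{-\mu'}$ along a sequence $\beta\to0$, where $\mu'>\mu$. Apply Lemma \ref{lem:faithful} with $L=T(\beta)-1$. Simon's theorem and Lemma \ref{lem:dominate}, applied at $\beta'$, give $L\le(\beta')^{-\mu-o(1)}$. Hence $\mu'\le(1+2\varepsilon)\mu$, which is false for small $\varepsilon$.

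\textbf{Rationality.} For fixed signatures, both operations are defined by finite Boolean combinations of linear inequalities with integer coefficients. By Fourier--Motzkin elimination and induction on $h$, the set of $(V,\ell)$ with $(\sigma,V,\ell)\in\mathcal T_h$ has a computable description of the same kind. The set in \eqref{eq:mu} is therefore a bounded finite union of intervals with computable rational endpoints.

\textbf{Proof of Part 1).} On $[k/2,k]$ all positive entries are at least some $\beta=k^{-\lambda+o(1)}$. For $s\le k/2$, submultiplicativity gives $\tau(\Phi(s,k))\le2^{-\lfloor k/(2T(\beta))\rfloor}$, and $T(\beta)=k^{\lambda\mu+o(1)}$.

\textbf{Proof of Parts 2) and 3).} Take a type in \eqref{eq:mu} with $\ell>0$ close to $\mu$. A product inherits $\ell$ from one of its factors, whose map is also nonconstant. We may thus assume that the type is a power. Its signature is then idempotent, its words follow closed walks at one vertex, and $E^2=E$.

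Take $0<\lambda'<\lambda$ close to $\lambda$, and a large $t_1$. Define
\[
\gamma_j=t_j^{-\lambda'},\qquad t_{j+1}=t_j+|w_{\gamma_j}|=t_j+\Theta(t_j^{\lambda'\ell}).
\]
Let $A(t_{j+1}-1),\dots,A(t_j)$ be the factors of $P_j=M^0_{\gamma_j}(w_{\gamma_j})$, from left to right. Before $t_1$, follow repetitions of a closed walk ending at the same vertex, with equal weights in each row. This chain is admissible, because $\beta_t\le\gamma_j$ for $t\ge t_j$.

If $\lambda\mu>1$, we can take $\lambda'\ell>1$. For large $t_1$ we have $t_{j+1}\ge2t_j$, and \eqref{eq:near} gives $\sum_j\|P_j-E\|\le1/4$. Then $\|P_j\cdots P_1-E\|\le1/4$ and $\tau(P_j\cdots P_1)\ge3/4$ for all $j$. This proves Part 3).

For Part 2), take $t_1$ so large that $\|P_j-E\|\le1/8$ for all $j$. Suppose that $\osc(x-Ex)\le\osc(Ex)$. Then $x'=P_jx=Ex+r$, where $\osc r\le\frac18\osc x\le\frac14\osc(Ex)$. Therefore
\[
\osc(Ex')\ge\tfrac34\osc(Ex),\qquad\osc(x'-Ex')\le\tfrac12\osc(Ex),
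\]
so $x'$ satisfies the same condition. Starting from a nonconstant $x=Ex$, we get $\tau(P_j\cdots P_1)\ge(3/4)^j$. Only $O(k^{1-\lambda'\ell})$ blocks begin by time $k$, which proves Part 2) with $s=t_1$.
\end{proof}

\subsection{Exact Criteria for Strongly Connected Networks}
For the standard connectivity hypotheses we can evaluate the exponent and also settle the boundary case. The class studied in \cite{Xia} is the case $B=1$ of the following assumption.

\begin{assumption}\label{asp:conn}
An integer $B\ge1$ and numbers $0<\beta_t\le1/4$ are given. Every $A(t)$ has a positive diagonal, and its positive entries are at least $\beta_t$. The sum of any $B$ consecutive matrices is irreducible.
\end{assumption}

Let $m=\lfloor n/2\rfloor$, and let $\kappa=2$ for even $n$ and $\kappa=1$ for odd $n$. For $s\le k$, put
\[
\Sigma(s,k)=\sum_{t=s}^{k-m+1}\beta_t\beta_{t+1}\cdots\beta_{t+m-1},\qquad\bar\beta=\max_{s\le t\le k}\beta_t .
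\]

\begin{theorem}\label{thm:irr}
Every chain satisfying Assumption \ref{asp:conn} with $B=1$ obeys
\begin{equation}\label{eq:up}
\tau(\Phi(s,k))\le\exp\Big(-\kappa\,\frac{1-\bar\beta}{1+\bar\beta}\,\Sigma(s,k)\Big).
\end{equation}
There is one such chain for which, for all $s\le k$,
\begin{equation}\label{eq:down}
\tau(\Phi(s,k))\ge\exp\big(-\kappa(1-3\bar\beta)^{-m}\,\Sigma(s,k)\big).
\end{equation}
Hence all these chains are strongly ergodic if and only if $\sum_t\beta_t\cdots\beta_{t+m-1}=\infty$.
\end{theorem}
\begin{proof}
\textbf{Upper bound.} Let $x(t+1)=A(t)x(t)$ for $t\ge s$, and order the entries as $x_{(1)}\ge\dots\ge x_{(n)}$. Put $D_t=\osc x(t)$, $\Delta_t=D_t-D_{t+1}\ge0$ and
\[
d_r(t)=\big(x_{(1)}(t)-x_{(r)}(t)\big)+\big(x_{(n+1-r)}(t)-x_{(n)}(t)\big).
\]
For $r<n$, any $r$ rows of $A(t)$ have positive entries in at least $r+1$ columns. Taking the rows of the $r$ largest entries of $x(t+1)$ gives
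\[
x_{(r)}(t+1)\le(1-\beta_t)x_{(1)}(t)+\beta_tx_{(r+1)}(t).
\]
Adding the corresponding inequality for the smallest entries yields $\beta_td_{r+1}(t)\le d_r(t+1)+\Delta_t$. Since $d_1=0$, iteration gives, for $t+r-1\le k$,
\begin{equation}\label{eq:iter}
\beta_t\cdots\beta_{t+r-1}\,d_{r+1}(t)\le\sum_{j=0}^{r-1}\bar\beta^{\,r-1-j}\Delta_{t+j}.
\end{equation}
For odd $n$ we have $d_{m+1}(t)=D_t$, and for even $n$ we have $d_{m+1}(t)+d_m(t)=2D_t$. Use \eqref{eq:iter} with $r=m$, and in the even case also with $r=m-1$. This gives
\[
\kappa\,\beta_t\cdots\beta_{t+m-1}D_t\le\Delta_{t+m-1}+2\sum_{j=0}^{m-2}\bar\beta^{\,m-1-j}\Delta_{t+j}.
\]
We may assume that $D_{k+1}>0$. Divide by $D_t$, use $\Delta_{t+j}/D_t\le\ln(D_{t+j}/D_{t+j+1})$, and sum over $s\le t\le k-m+1$. The coefficients on the right add up to at most $(1+\bar\beta)/(1-\bar\beta)$, and \eqref{eq:up} follows.

\textbf{Lower bound.} Name the states $1,\dots,m$ and $1',\dots,m'$, with one more state $o$ when $n$ is odd. Let $m+1$ stand for $m'$ if $n$ is even and for $o$ if $n$ is odd. For $1\le r\le m$, let row $r$ of $A(t)$ be
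\begin{equation}\label{eq:row}
(1-2\beta_t)\mathbf e_1+\beta_t\mathbf e_r+\beta_t\mathbf e_{r+1},
\end{equation}
where the $\mathbf e_i$ are unit row vectors. Row $r'$ is obtained by exchanging primed and unprimed states, and row $o$ is $(\mathbf e_1+\mathbf e_{1'}+\mathbf e_o)/3$. Assumption \ref{asp:conn} holds with $B=1$.

Start from $x_r(s)=1$, $x_{r'}(s)=-1$ and $x_o(s)=0$. The relations $x_{r'}=-x_r$, $x_o=0$ and $x_1\ge\dots\ge x_m\ge0$ are preserved. Put $\delta_r(t)=1-x_r(t)/x_1(t)$, which lies in $[0,\kappa]$ for $r\le m+1$. Then
\[
\frac{x_1(t+1)}{x_1(t)}=1-\beta_t\delta_2(t)\ge1-2\bar\beta,\qquad
\delta_r(t+1)\le\frac{\beta_t(\delta_r(t)+\delta_{r+1}(t))}{1-2\bar\beta}\quad(2\le r\le m).
\]
Read $\beta_t$ as $0$ for $t<s$. Since $\bar\beta+(1-3\bar\beta)=1-2\bar\beta$, induction on $t$ gives
\[
\delta_{m+1-j}(t)\le\kappa(1-3\bar\beta)^{-j}\beta_{t-1}\cdots\beta_{t-j}\qquad(0\le j\le m-1).
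\]
Take $j=m-1$, and use $-\ln(1-z)\le z/(1-3\bar\beta)$ for $0\le z\le2\bar\beta$. We obtain
\[
\ln\frac{x_1(t)}{x_1(t+1)}\le\kappa(1-3\bar\beta)^{-m}\beta_t\cdots\beta_{t-m+1}.
\]
As $\osc x(t)=2x_1(t)$, summing over $s\le t\le k$ proves \eqref{eq:down}.
\end{proof}

\begin{remark}
Sufficiency alone also follows from the classical block argument, because a product of $m$ such matrices is scrambling. Theorem \ref{thm:irr} adds necessity and the leading constant $\kappa$. For $\beta_t$ of order $t^{-\lambda}$, the worst-case rate is $\exp(-\Theta(k^{1-\lambda m}))$ if $\lambda<1/m$, and it is polynomial if $\lambda=1/m$. For $n=6$, the network size simulated in \cite{Xia}, the range $\lambda<1/15$ becomes $\lambda\le1/3$.
\end{remark}

\begin{theorem}\label{thm:joint}
Let $\beta_t$ be nonincreasing, and put $\mu_B=\lfloor(n-2)B/2\rfloor+1$. All chains satisfying Assumption \ref{asp:conn} are strongly ergodic if and only if $\sum_t\beta_t^{\mu_B}=\infty$.
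\end{theorem}
\begin{proof}
By Theorem \ref{thm:irr} we may assume that $B\ge2$. Put $g=\lfloor B/2\rfloor$. Then $\mu_B-1$ equals $(m-1)B$ for even $n$ and $(m-1)B+g$ for odd $n$.

\textbf{Sufficiency.} Consider $\mu_B+3B$ consecutive steps, numbered from $1$, with weights at least $\beta$. By monotonicity it suffices to show that their product has $\tau\le1-\eta$, where $\eta=\beta^{\mu_B}/2$. Otherwise there is a trajectory in $[0,1]^n$ whose maximum stays above $1-\eta$ and whose minimum stays below $\eta$ throughout.

Call step $t$ \emph{high} if $x_i(t+1)>1-\eta$ for some $i$ whose row in $A(t)$ has a positive off-diagonal entry. Define \emph{low} steps symmetrically. Any $B$ consecutive steps contain a high step. To see this, take a maximal agent after these steps, and the last of the steps at which its row has such an entry. They contain a low step for the same reason.

Let $t$ be high, with agent $i$, and let $0\le d<\mu_B$. By joint connectivity and the positive diagonals, row $i$ of $\Phi(t-d,t)$ has at least $\min(n,2+\lfloor d/B\rfloor)$ positive entries. Each is at least $\beta^{\mu_B}$, so at least that many entries of $x(t-d)$ exceed $1/2$. The symmetric statement holds for low steps. For $n=2$, taking $d=0$ already gives a contradiction.

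For $n\ge3$ we have $\mu_B-1\ge g$. Choose a high step in $[\mu_B+B,\mu_B+2B-1]$ and a low step within distance $g$ of it, and let $t$ be the later of the two. Counting the entries of $x(t-\mu_B+1)$ on both sides of $1/2$ gives
\[
n\ge4+\Big\lfloor\frac{\mu_B-1}{B}\Big\rfloor+\Big\lfloor\frac{\mu_B-1-g}{B}\Big\rfloor=n+1,
\]
a contradiction.

\textbf{Necessity.} Use the states of the preceding proof. Row $r$ is \eqref{eq:row} when $t\equiv0\pmod B$, and is $(1-\beta_t)\mathbf e_1+\beta_t\mathbf e_r$ otherwise. Row $r'$ is defined symmetrically, with $t\equiv g$ in place of $t\equiv0$. Row $o$ puts mass $\beta_t$ on $o$. It puts the remaining mass on $1'$ if $t\bmod B<g$, and on $1$ otherwise. Assumption \ref{asp:conn} holds.

Run a Markov chain from state $1$ with the transition matrices $A(k),A(k-1),\dots,A(s)$. It can leave $1$ only at a step $t\equiv0$, and it then reaches $m+1$ no sooner than at step $t-(m-1)B$. For odd $n$, row $o$ points to $1$ during the next $g$ steps, because $B-g\ge g$. So, until the chain returns, each of the steps $u=t,\dots,t-\mu_B+1$ leads to $1$ with probability at least $1-2\beta_u$. A union bound over the last departure from $1$ gives
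\[
1-\Phi_{11}(s,k)\le\sum_{j=1}^{\mu_B-1}(2\beta_s)^j+\sum_{t\ge s}(2\beta_t)^{\mu_B}.
\]
The same bound holds for $1'$, since row $o$ points to $1'$ at the residues $g-1,\dots,0$. If the series converges, the bound is below $1/4$ for large $s$. Then $\tau(\Phi(s,k))\ge1/2$ for all $k\ge s$.
\end{proof}

\section{Application to Subgradient Methods}\label{sec:app}
Let $\mathcal X$ be a closed convex subset of a Euclidean space. Consider the projected iteration
\begin{equation}\label{eq:psg}
\mathbf x_{i,k+1}=\mathcal P_{\mathcal X}\Big[\sum_{j=1}^nA_{ij}(k)\mathbf x_{j,k}-\alpha_k\mathbf g_{i,k}\Big],\qquad\mathbf x_{i,1}\in\mathcal X .
\end{equation}
The directions satisfy $\|\mathbf g_{i,k}\|_2\le1$, as subgradients of Lipschitz objectives do after scaling. Let $D_k=\max_{i,j}\|\mathbf x_{i,k}-\mathbf x_{j,k}\|_2$ be the consensus error.

\begin{proposition}\label{prop:app}
In the setting of Theorem \ref{thm:main}, let $\alpha_k=k^{-\nu}$ with $0<\nu\le1$. If $\nu>\lambda\mu$, then $D_k\le k^{\lambda\mu-\nu+o(1)}\to0$. If $\nu<\lambda\mu$, then $D_k$ is unbounded for $\mathcal X=\mathbb R$, some admissible chain and some choice of bounded directions.
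\end{proposition}
\begin{proof}
The projection is nonexpansive, so $\mathbf x_{i,k+1}$ lies within $\alpha_k$ of $\sum_jA_{ij}(k)\mathbf x_{j,k}$. With $\Phi(k+1,k)=I$, it follows that
\[
D_{k+1}\le\tau(\Phi(1,k))D_1+2\sum_{t=1}^k\alpha_t\,\tau(\Phi(t+1,k)).
\]
Let $\nu>\lambda\mu$, so that $\lambda\mu<1$. By the proof of Part 1) of Theorem \ref{thm:main}, the first term and the terms with $t<k/2$ decay faster than every power of $k$. The others sum to $O(\alpha_kT(\beta))$ with $\beta=k^{-\lambda+o(1)}$. This proves the first claim.

Let $\nu<\lambda\mu$, and use the chain constructed in Theorem \ref{thm:main} with $\lambda'\ell>\nu$. The sum $a_j$ of the step sizes over $[t_j,t_{j+1})$ tends to infinity. Choose $z\in[0,1]^n$ with $\osc(P_jz)\ge1/2$. At each time $t$ of this block, take the vector of directions to be $\pm\Phi(t_j,t)z$, with one sign for the whole block. The state after the block is $P_jx(t_j)\mp a_jP_jz$. For one of the two signs its oscillation is at least $a_j/2$.
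\end{proof}

\begin{remark}
The directions in the second claim need not be subgradients of fixed objectives. The proposition concerns consensus only, and does not identify the objective that is minimized. For that purpose \cite{Xia} assumes in addition that $1-\Phi_{ii}(k,k+r-1)\le\omega_k$ for all $i$, with $r$ fixed and $\omega_k$ summable. We do not use this hypothesis, because it is incompatible with ergodicity. For large $s$ it gives $\Phi_{ii}(s,s+jr-1)\ge\prod_{l\ge0}(1-\omega_{s+lr})>3/4$ for all $i$ and $j$.
\end{remark}

\section{Example}\label{sec:example}
We show that the critical exponent can have any denominator. Fix $q\ge2$ and take the states $0,\dots,q$, with $q$ absorbing. Allow free switching between two patterns, defined for $i<q$ by
\[
\text{advance: }G(i)=\{i,i+1\},\qquad\text{reset: }G(i)=\{0,q\}.
\]
For a product $M$, the coefficient $\tau(M)=\max_i(1-M_{iq})$ is the largest probability of avoiding absorption. Put $h=\lceil\beta^{-1+1/q}\rceil$.

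Among any $h$ consecutive steps, either there is a reset or all steps are advances. In the first case absorption has probability at least $\beta$. In the second it has probability at least
\[
\PP(\mathrm{Bin}(h,\beta)\ge q)=\Theta((h\beta)^q)=\Theta(\beta).
\]
Hence $T(\beta)=O(h/\beta)$. Conversely, take $h$ advances that each move with probability $\beta$, followed by a reset that absorbs with probability $\beta$. This block returns state $0$ to itself with probability $1-O(\beta)$. Repeating it gives $T(\beta)=\Omega(h/\beta)$. Therefore
\[
\mu=2-\frac1q .
\]
With three states, the critical decay rate is $t^{-2/3}$. For general $q$, all products become scrambling only at length $q$, so the block argument covers $\lambda\le1/q$. The true threshold $q/(2q-1)$ always exceeds $1/2$.

\section{Conclusion}\label{sec:conclusion}
Every regular switching rule has a computable rational exponent that governs its worst-case mixing time and the decay of weights it tolerates. For strongly connected and jointly strongly connected networks we found this exponent explicitly, together with necessary and sufficient series conditions. For general rules, Theorem \ref{thm:main} does not decide the boundary case $\lambda\mu=1$, and we make no efficiency claim for the computation of $\mu$.

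\end{document}
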